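# Scaling Laws in Linear Regression: Variance, Exponents, and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

The reducible test error of a large neural network is commonly fitted by an additive law $M^{-a_1}+N^{-a_2}$ in the model size $M$ and the data size $N$. Lin et al. (2024) proved such a law for one-pass stochastic gradient descent (SGD) on Gaussian-sketched covariates with noisy labels. They assumed Gaussian data, a power-law spectrum, and a source condition, and they obtained the exponent pairs with $1/a_2\ge 1+1/a_1$. The exponents reported for language models violate this inequality. Would weaker assumptions give more?

We show that, apart from one line segment, they would not. For every covariate distribution, spectrum, target, and stable stepsize schedule, an additive law with $a_1\neq1$ forces $1/a_2\ge1+1/a_1$. The reason is that SGD cannot come within a constant factor of its approximation error without incurring the full parametric variance, of order $\sigma^2M/N$. We also prove a converse to the theorem of Lin et al.: when the inequality is strict, tuned SGD on Gaussian data obeys the law *only if* the spectrum is a power law and the source condition holds in summed form. Finally, for Gaussian data and $a_1<1$, the best data exponent that any learner can have on any problem is exactly $a_2=a_1$.

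## 1 Introduction

Neural scaling laws (Kaplan et al., 2020; Hoffmann et al., 2022) predict the population risk of a model with $M$ parameters trained on $N$ samples by

$$\mathcal R(M,N)\approx \mathcal R^*+\frac{c_1}{M^{a_1}}+\frac{c_2}{N^{a_2}}. \tag{1}$$

No term in (1) grows with $M$, although least squares with noise level $\sigma^2$ has a variance error of order $\sigma^2M/N$. Lin et al. (2024) attributed this absence to the implicit regularization of SGD. They studied linear regression on an $M$-dimensional Gaussian sketch, with covariance eigenvalues of order $i^{-a}$ and signal energy of order $i^{-b}$ in the $i$-th eigendirection. For $a>1$ and $1<b<a+1$, they proved (1), up to logarithmic factors, with $a_1=b-1$ and $a_2=(b-1)/\max\{a,b\}$. As $a$ and $b$ vary, these pairs fill the region

$$\frac1{a_2}\ \ge\ 1+\frac1{a_1}. \tag{2}$$

**A mismatch.** Hoffmann et al. (2022) report $(a_1,a_2)\approx(0.34,0.28)$, and Besiroglu et al. (2024) report $(0.35,0.37)$. In both cases (2) would require $a_2<0.26$.

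One might blame the power-law assumption. The sketch size needed to resolve eigenvalues above a level $\kappa$ is governed by $\sum_i\min\{1,\lambda_i/\kappa\}$, while the variance of unsketched SGD is governed by $\sum_i\min\{1,\lambda_i/\kappa\}^2$. These sums are comparable for a power law, but in general the second can be far smaller. A different spectrum might therefore let SGD use $M$ parameters while paying the variance of many fewer.

**Our answer.** We show that this does not happen. If the approximation error behaves like $m^{-a_1}$, with $a_1\ne1$, for sizes $m$ within a constant factor of $M$, then

$$\mathsf{Bias}\lesssim\mathsf{Approx}(M)\quad\Longrightarrow\quad \mathsf{Var}\gtrsim\frac{\sigma^2M}{N}$$

for every spectrum and target (Theorem 4.1). On the compute-optimal frontier $N=M^{a_1/a_2}$, the law (1) then requires $M/N\lesssim M^{-a_1}$, which is (2). The variance does not appear in the formula (1), but it determines which exponents the formula can have.

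We complete this picture in three ways.

1. The possible exponents are exactly the region (2) together with the segment $a_1=1$, $a_2\le1$ (Theorem 4.2).
2. In the interior of (2), the law holds if and only if the spectrum is a power law and the summed source condition holds (Theorem 4.3).
3. For $a_1<1$, replacing SGD by an arbitrary learner can raise $a_2$ to $a_1$, and no further (Theorem 4.4).

**Empirical exponents.** With noisy labels, no choice of data gives SGD either of the two reported pairs in this model. For Gaussian data, the second pair is impossible for every learner. These are statements about exponents in the sketched linear model. Our constants are not optimized, and they do not exclude a good numerical fit over a few orders of magnitude.

**Notation.** We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Hidden constants may depend on the problem, but not on $M$ or $N$. We write $\|v\|_A^2=v^\top Av$, and $(e_i)$ is the standard basis of $\ell^2$.

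## 2 Related work

**Theory of scaling laws.** Linear random-feature models of scaling were analyzed by Bahri et al. (2021), Maloney et al. (2022), Bordelon et al. (2024), and Paquette et al. (2024). Later work considered data reuse (Lin et al., 2025) and sparse covariates (Sous and Winer, 2026). These papers derive exponents from power-law assumptions. Several of them use noiseless labels, where our variance bound is empty. The $1/M$ rate on our exceptional segment is the familiar Monte Carlo rate for random features (see Rudi and Rosasco, 2017). Our contribution there is that it is the only exception.

**General spectra.** Lin et al. (2024, Theorems 6.3 and 6.4) give general upper and lower bounds, and match them for power-law and logarithmic power-law spectra. Defilippis et al. (2024) prove a deterministic equivalent for random-feature ridge regression under concentration and regularity conditions. Smooth versions of our functions $k$ and $\Phi$ appear in their formula. For power laws, their formula also exhibits the mixed term that our first trade-off bounds from below. Kim et al. (2026) compare monotone spectral filters with principal component regression. A converse needs bounds for sketched SGD that hold without regularity conditions, and Section 5 supplies them.

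**Converse results.** Decay in the regularization level is classically equivalent to decay of the spectral measure of the target (Neubauer, 1997). This does not determine the eigenvalues. Indeed, Wang et al. (2026) show that a power-law spectrum is neither necessary nor sufficient for a power law in training time. We show that the *joint* law in $M$ and $N$ does determine them.

**Techniques.** Information inequalities were used to prove bias–variance trade-offs by Low (1995) and by Derumigny and Schmidt-Hieber (2023). Lemma E.2 uses the rotation-based approach to eigenspaces of Wahl (2022), with a localized test function that yields a negative moment. The test vector in Lemma C.1 comes from Halko et al. (2011). The span argument in Appendix B.4 goes back to Warmuth and Vishwanathan (2005). Our variance upper bound for averaged SGD is standard (Zou et al., 2023).

## 3 Setup

**Definition 3.1 (Problem).** A *problem* consists of the following three independent objects.

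- A covariate $x\in\ell^2$ with $H:=\mathbb E xx^\top=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}H<\infty$.
- A fixed or random target $w^*$ such that $\theta:=H^{1/2}w^*$ has $0<\mathbb E\|\theta\|^2<\infty$. We put $p_i:=\mathbb E\theta_i^2$.
- A centered noise $\epsilon$ with variance $\sigma^2>0$.

The label is $y=\langle x,w^*\rangle+\epsilon$. The problem is *Gaussian* if $x\sim\mathcal N(0,H)$.

The sketch $S$ has independent columns $s_i\sim\mathcal N(0,I_M/M)$ and is independent of everything else. By its rotational invariance, taking $H$ diagonal loses no generality. Given $w^*$, we draw $N$ independent samples and observe $(z_t,y_t)$, where $z_t=Sx_t$. Put

$$Z:=H^{1/2}S^\top,\qquad \Sigma:=Z^\top Z=SHS^\top,\qquad K:=ZZ^\top .$$

Since $\Sigma$ has a density, its eigenvalues satisfy $\mu_1>\dots>\mu_M>0$ almost surely. Let $o_j$ be its unit eigenvectors. Then $u_j:=Zo_j/\sqrt{\mu_j}$ are unit eigenvectors of $K$, and we put $P_r:=\sum_{j\le r}u_ju_j^\top$.

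**Risk decomposition.** The predictor $x\mapsto\langle v,Sx\rangle$ has risk $\sigma^2+\|Zv-\theta\|^2$, which is minimized at $v^*=\Sigma^{-1}Z^\top\theta$. For an estimator $\hat v$, let $\bar v:=\mathbb E[\hat v\mid S,\theta]$. Its reducible risk is

$$\mathcal E(M,N):=\mathbb E\|Z\hat v-\theta\|^2=\underbrace{\mathbb E\|(I-P_M)\theta\|^2}_{\mathsf{Approx}(M)}+\underbrace{\mathbb E\|\bar v-v^*\|_\Sigma^2}_{\mathsf{Bias}}+\underbrace{\mathbb E\|\hat v-\bar v\|^2_\Sigma}_{\mathsf{Var}}.$$

All expectations include the sketch.

**Algorithms.** One-pass SGD starts from $v_0=0$, iterates

$$v_t=v_{t-1}-\gamma_t(\langle z_t,v_{t-1}\rangle-y_t)z_t,$$

and outputs a convex combination $\sum_t\omega_tv_t$, such as the last iterate. The stepsizes and weights may depend on $S$ and on the distribution of the problem. We write $\mathcal E^*(M,N)$ for the risk of *tuned SGD*, the infimum over all such choices with $0\le\gamma_t\le1/(4\operatorname{tr}\Sigma)$.

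Since the stepsizes may vanish on a bad event, upper bounds that hold with probability $1-e^{-\Omega(M)}$ over $S$ imply bounds in expectation. Our lower bounds thus apply to statements of that form as well. They also cover a class larger than SGD.

**Definition 3.2 (Shrinkage estimator).** A *shrinkage estimator* has the form $\hat v=\sum_ty_t\alpha_t$, where the vectors $\alpha_t$ are functions of $S,x_1,\dots,x_N$. We require that $\bar v=\sum_jf_jo_jo_j^\top v^*$ for every $\theta\in\ell^2$, with factors $f_j=f_j(S)$ satisfying

$$f_1\ge\dots\ge f_M\ge0,\qquad f_1/\mu_1\le\dots\le f_M/\mu_M.\tag{3}$$

**Proposition 3.3 (Examples).**

1. On every problem, SGD with $0\le\gamma_t\le1/\mu_1$ is a shrinkage estimator.
2. Let $\hat\Sigma=\frac1N\sum_t z_tz_t^\top$. Let $g\ge0$ be continuous and nonincreasing on $[0,\infty)$, with $\mu g(\mu)$ nondecreasing and at most $1$. On a Gaussian problem, $g(\hat\Sigma)\frac1N\sum_ty_tz_t$ is a shrinkage estimator. This includes ridge regression and early-stopped gradient flow.

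## 4 Scaling laws

We begin with a bound at a single scale. It assumes nothing about the spectrum, the target, or the covariate distribution beyond Definition 3.1.

**Theorem 4.1 (The parametric variance is unavoidable).** For every $a_1>0$ with $a_1\neq1$, there is a constant $q$, depending only on $a_1$, with the following property. Let $\rho\ge2$, $M\ge\rho^q$, $N\ge1$, and $A>0$. Suppose that

$$\rho^{-1}Am^{-a_1}\le\mathsf{Approx}(m)\le\rho Am^{-a_1}\qquad\text{for all integers }m\in[M/\rho^{q},M].$$

Then every shrinkage estimator with $\mathsf{Approx}(M)+\mathsf{Bias}\le\rho AM^{-a_1}$ satisfies

$$\mathsf{Var}\ \ge\ \rho^{-q}\,\frac{\sigma^2M}{N}.$$

The loss is polynomial in $\rho$, so the theorem applies to laws that hold up to constant, logarithmic, or subpolynomial factors. It is also uniform over problems, so choosing a different spectrum for each $M$ does not help.

We say that a problem and a family of estimators *obey the law with exponents* $a_1,a_2>0$ if, as $\min\{M,N\}\to\infty$,

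$$\mathsf{Approx}(M)=M^{-a_1+o(1)}\qquad\text{and}\qquad\mathcal E(M,N)=\big(M^{-a_1}+N^{-a_2}\big)^{1+o(1)}.$$

**Theorem 4.2 (All possible exponents).** Some problem and some family of shrinkage estimators obey the law with exponents $(a_1,a_2)$ if and only if

$$\frac1{a_2}\ge1+\frac1{a_1},\qquad\text{or}\qquad a_1=1\ \text{ and }\ a_2\le1.$$

Every such pair is attained by tuned SGD on a Gaussian problem.

**Allocation of data and model sizes.** Under a compute budget $C=MN$, the law prescribes $N=M^{a_1/a_2}$. For $a_1\ne1$, it follows that $N\ge M^{1+a_1}$ and that the compute exponent is at most $a_1/(2+a_1)$. The balanced allocation $N=M$ occurs only for $(a_1,a_2)=(1,1)$.

**Comparison with Lin et al. (2024).** Their Theorem 4.2 already attains every possible pair with $a_1\ne1$. Dropping all of their distributional assumptions adds only the segment $a_1=1$, $1/2<a_2\le1$. We realize this segment with their logarithmic power-law spectrum and a smooth target. In particular, Theorem 4.1 is false for $a_1=1$.

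### 4.1 Scaling laws force a power-law spectrum

**Theorem 4.3 (Converse).** Suppose $1/a_2>1+1/a_1$. For a Gaussian problem, the following are equivalent.

1. $\mathcal E^*(M,N)\asymp M^{-a_1}+N^{-a_2}$ for all $M,N\ge1$.
2. $\lambda_i\asymp i^{-a_1/a_2}$ and $\sum_{j\ge i}p_j\asymp i^{-a_1}$ for all $i\ge1$.

The second condition in item 2 is the source condition $p_i\asymp i^{-b}$, with $b=1+a_1$, in summed form. Thus the risk surface determines every eigenvalue of $H$ up to a constant factor. On the boundary of (2), the exponents do not determine the spectrum, since every $a\in(\max\{1,b-1\},b]$ gives the same pair.

### 4.2 Scaling laws for arbitrary learners

A *learner* is any possibly randomized map from $(z_t,y_t)_{t\le N}$ to $\mathbb R^M$. It may know $H$ and the distribution of the target, but it sees $S$ only through the data.

**Theorem 4.4 (Beyond shrinkage).** Let $0<a_1<1$.

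1. If a Gaussian problem and a family of learners obey the law with exponents $(a_1,a_2)$, then $a_2\le a_1$.
2. There are a Gaussian problem and a family of learners with $\mathsf{Approx}(M)\asymp M^{-a_1}$ and $\mathcal E(M,N)\asymp M^{-a_1}+N^{-a_1}$.

The learner in part 2 regresses on logarithmically many principal components and skips those in between. It avoids the parametric variance by selecting features, which (3) does not allow.

## 5 Risk bounds under a general spectrum

For $\kappa>0$, define

$$k(\kappa):=\sum_i\min\Big\{1,\frac{\lambda_i}\kappa\Big\},\qquad \Phi(\kappa):=\sum_ip_i\min\Big\{1,\frac\kappa{\lambda_i}\Big\},\qquad G(\kappa):=\sum_{i:\lambda_i<\kappa}p_i.$$

The function $k$ is continuous and decreases strictly from $\infty$ to $0$. For real $m>0$, let $\kappa_m$ solve $k(\kappa_m)=m$.

**Theorem 5.1 (Approximation error).** For every problem and every $M$, we have $\mathsf{Approx}(M)\ge\frac16\Phi(\kappa_{8M})$. For integers $m\ge1$ and $M\ge3m$,

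$$\mathsf{Approx}(M)\le G(\kappa_m)+\frac{3m}M\big(\Phi(\kappa_m)-G(\kappa_m)\big)\le\Phi(\kappa_m).$$

**Theorem 5.2 (A general lower bound).** There is an absolute constant $c>0$ such that the following holds for every problem, every shrinkage estimator, and all integers $M\ge64$ and $1\le m\le M$. For each of the pairs

$$\text{(a)}\ \ \beta=\frac mM\Phi(\kappa_{8m})+\sum_{i>2m}p_i,\ \ \nu=\frac{\sigma^2m}N,\qquad\quad\text{(b)}\ \ \beta=G(\kappa_m),\ \ \nu=\frac{\sigma^2m^2}{MN},$$

either $\mathsf{Approx}(M)+\mathsf{Bias}\ge c\beta$ or $\mathsf{Var}\ge c\nu$. Moreover,

$$\text{(c)}\ \ \mathcal E^*(M,N)\ge\tfrac1{16}\,G\big(\operatorname{tr}H/(2N)\big).$$

The two trade-offs reflect two effects of the sketch. In (a), the sketch leaks strong signal into weak eigendirections, and this settles the case $a_1>1$. In (b), it packs the tail of the spectrum into only $M$ directions, where shrinkage cannot suppress the noise. This settles the case $a_1<1$.

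**Theorem 5.3 (A general upper bound).** For a Gaussian problem, $M\ge3$, and $\kappa\ge8\operatorname{tr}H/N$,

$$\mathcal E^*(M,N)\lesssim\min\Big\{\Phi(\kappa)+\Phi(\kappa_{\lfloor M/3\rfloor}),\ \ \sum_ip_ie^{-\lambda_i/\kappa}+\frac1M\sum_i\frac{p_i}{\lambda_i}\Big\}+\frac{k(\kappa)}N+e^{-M/8}.$$

## 6 Conclusion

We determined the additive scaling laws that SGD can obey in sketched linear regression with noisy labels. Except on one segment, they are the laws found by Lin et al. (2024), and in the interior of that region a power-law spectrum is necessary. An explanation of the reported exponents must therefore give up at least one of three ingredients: a linear predictor on a fixed Gaussian sketch, noise in the labels, or the shrinkage property (3). It remains open whether an inequality like (2) holds for momentum methods, whose filters need not be monotone, or for models that learn their features.

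# Appendix

## A Preliminary

### A.1 Additional notation and elementary facts

We write $\mathsf B:=\mathsf{Approx}(M)+\mathsf{Bias}$. A subscript $S$ denotes conditioning on the sketch, and $\mathbb E_\theta$ averages over the target only. Comparing the sums term by term gives, for $L\ge1$,

$$\Phi(\kappa)=\int_0^1G(\kappa/s)\,ds,\qquad \Phi(\kappa/L)-\frac{\Phi(\kappa)}L\le G(\kappa)\le\Phi(\kappa),\tag{4}$$

$$k(L\kappa)-\frac{k(\kappa)}L\le\#\{i:\lambda_i\ge\kappa\}\le k(\kappa).\tag{5}$$

Also $k(\kappa/L)\le Lk(\kappa)$, and $\kappa_m\ge\lambda_m$ for integer $m$.

**Sign symmetry.** Let $D$ be a diagonal matrix of signs. Replacing $S$ by $SD$ preserves its law, leaves $\Sigma$ unchanged, and maps $K$ to $DKD$. Hence a bounded spectral function $F$ of $K$, with coefficients depending on $\Sigma$, has a diagonal expectation, and $\mathbb E\,\theta^\top F\theta=\sum_ip_i\mathbb EF_{ii}$. This remains true after multiplying $F$ by the indicator of a sign-invariant event.

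**Gaussian problems.** Given $S$ and $\theta$, we have $y=\langle z,v^*\rangle+\eta$. Here $\eta$ is centered, is independent of $z\sim\mathcal N(0,\Sigma)$, and has variance $\tilde\sigma^2=\sigma^2+\|(I-P_M)\theta\|^2$.

### A.2 Bias-variance decomposition

**Lemma A.1.** Every shrinkage estimator satisfies

$$\mathsf B_S=\mathbb E_\theta\Big[\|(I-P_M)\theta\|^2+\sum_j(1-f_j)^2\langle u_j,\theta\rangle^2\Big],\qquad\mathsf{Var}_S\ge\frac{\sigma^2}N\sum_jf_j^2.$$

*Proof.* The identity follows from $Z\bar v=\sum_jf_j\langle u_j,\theta\rangle u_j$. For the inequality, the label noise alone gives $\mathsf{Var}_S\ge\sigma^2\sum_t\mathbb E[\|Z\alpha_t\|^2\mid S]$.

Let $\xi_{tj}=\langle u_j,H^{-1/2}x_t\rangle$, which has second moment $1$ given $S$. Applying Definition 3.2 with $\theta=u_j$, and then Cauchy–Schwarz, gives

$$f_j^2=\Big(\sum_t\mathbb E[\xi_{tj}\langle u_j,Z\alpha_t\rangle\mid S]\Big)^2\le N\sum_t\mathbb E[\langle u_j,Z\alpha_t\rangle^2\mid S].$$

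Summing over $j$ completes the proof. ∎

### A.3 Proof of Proposition 3.3

**Part 1.** The mean iterates follow population gradient descent. Therefore $f_j=f(\mu_j)$, where $f(\mu)=\sum_t\omega_t\big(1-\prod_{s\le t}(1-\gamma_s\mu)\big)$. On $[0,\mu_1]$, each factor is nonnegative, nonincreasing, and convex, so each product is too. Thus $f$ is nondecreasing and concave with $f(0)=0$, which gives (3).

**Part 2.** Condition on $S$, work in the basis $(o_j)$, and let $f(\mu)=\mu g(\mu)$. Then $\bar v=\mathbb E[f(\hat\Sigma)]v^*$. Flipping signs of the coordinates of $z$ shows that $\mathbb Ef(\hat\Sigma)$ is diagonal. Since $f(\hat\Sigma)=\int_0^1\mathbf 1[f(\hat\Sigma)>s]\,ds$ is a mixture of projections onto eigenvalues above a threshold, Lemma E.1 gives $f_1\ge\dots\ge f_M$.

Write $\hat\Sigma=YY^\top$, where $Y$ has rows $\sqrt{\mu_j}h_j^\top$ with independent $h_j\sim\mathcal N(0,I_N/N)$. Then $f(\hat\Sigma)=Yg(Y^\top Y)Y^\top$, so

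$$\frac{f_j}{\mu_j}=\mathbb E\,h_j^\top g\Big(\sum_l\mu_lh_lh_l^\top\Big)h_j=\partial_jF(\mu),\qquad F(\mu):=\mathbb E\operatorname{tr}\varphi\Big(\sum_l\mu_lh_lh_l^\top\Big),$$

where $\varphi'=g$. Since $\varphi$ is concave, $F$ is concave, and $F$ is also symmetric. Apply the tangent inequality between $\mu$ and the vector with $\mu_j$ and $\mu_l$ exchanged. This gives $(\mu_j-\mu_l)(\partial_jF-\partial_lF)\le0$, which is the second half of (3). ∎

## B Proofs in Section 4

The two bounds of Theorem 5.1 imply, for integers $n\ge1$ and $M'\ge24n$,

$$\Phi(\kappa_{8n})\ge\mathsf{Approx}(24n),\qquad G(\kappa_{8n})\ge\mathsf{Approx}(M')-\frac{144n}{M'}\mathsf{Approx}(n).\tag{6}$$

### B.1 Proof of Theorem 4.1

Let $L=\rho^{q/3}$ and $n=\lceil M/L\rceil\in[M/L,2M/L]$. Every requirement below asks that $L$ exceed a constant times a power of $\rho$, with both depending only on $a_1$. Since $\rho\ge2$, all of them hold for a large $q=q(a_1)$. In particular, we may assume $M\ge64$ and $24n\le M$.

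**Case $a_1>1$.** Apply Theorem 5.2(a) with $m=n$. By (6),

$$\beta\ge\frac nM\cdot\frac{A(24n)^{-a_1}}\rho\ge\frac{(L/2)^{a_1-1}}{24^{a_1}\rho}AM^{-a_1}.$$

For large $L$, we get $c\beta>\rho AM^{-a_1}\ge\mathsf B$. Hence $\mathsf{Var}\ge c\sigma^2M/(LN)$.

**Case $a_1<1$.** Let $\ell=\lfloor\sqrt L\rfloor\ge24$ and $M'=\ell n\le2M/\sqrt L$. Once $\ell^{1-a_1}\ge288\rho^2$, the bound (6) gives

$$G(\kappa_{8n})\ge An^{-a_1}\Big(\frac{\ell^{-a_1}}\rho-\frac{144\rho}\ell\Big)\ge\frac{A(\ell n)^{-a_1}}{2\rho}\ge\frac{(\sqrt L/2)^{a_1}}{2\rho}AM^{-a_1}.$$

For large $L$, we get $cG(\kappa_{8n})>\mathsf B$. Theorem 5.2(b) with $m=8n$ then yields $\mathsf{Var}\ge c\sigma^2M/(L^2N)$.

In both cases, $\mathsf{Var}\ge L^{-3}\sigma^2M/N$ as soon as $L\ge1/c$. ∎

### B.2 Proof of Theorem 4.2

**Necessity.** Let $a_1\ne1$. Fix $0<\delta<1/(2q)$, and take $N=\lceil M^{a_1/a_2}\rceil$, $A=1$, and $\rho=M^\delta$. For large $M$, the hypotheses of Theorem 4.1 hold, so

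$$M^{-a_1+\delta}\ge\mathcal E(M,N)\ge\sigma^2M^{1-q\delta}/N.$$

Letting $M\to\infty$ and then $\delta\to0$ gives (2).

For every $a_1$, Lemma A.1 gives $\mathsf{Var}_S\ge\sigma^2/(4N)$ when $f_1\ge1/2$, and $\mathsf B_S\ge\mathbb E\|\theta\|^2/4$ otherwise. Hence $\mathcal E\gtrsim1/N$, which forces $a_2\le1$.

**Sufficiency.** Appendix B.3 proves the implication from item 2 to item 1 of Theorem 4.3 on all of the region (2), including its boundary. It remains to treat $a_1=1$ and $1/2<a_2\le1$. Let $\lambda_i=i^{-1}\log^{-2}(i+1)$.

- If $a_2<1$, let $p_i=i^{-b}$ with $b=1/(1-a_2)>2$, and put $n=\lceil N^{1/b}\rceil$.
- If $a_2=1$, let $\theta=e_1$ and put $n=1$.

In both cases, $\sum_ip_i/\lambda_i<\infty$ and $k(\lambda_n)\lesssim n\log(n+1)$. For large $N$, Theorem 5.3 with $\kappa=\lambda_n/\log N$ gives

$$\mathcal E^*\lesssim\frac1M+\sum_{i>n}p_i+\frac{n\log^2N}N\lesssim\frac1M+N^{-a_2}\log^2N.$$

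In particular, $\mathsf{Approx}(M)\lesssim1/M$.

Conversely, Theorem 5.1 and $\kappa_{8M}\ge\lambda_{8M}$ give $\mathsf{Approx}(M)\gtrsim\lambda_{8M}+\sum_{i\ge8M}p_i$. Thus $\mathsf{Approx}(M)=M^{-1+o(1)}$. We also have $\mathcal E^*\gtrsim N^{-a_2}$. For $a_2=1$, this was shown above. For $a_2<1$, it follows from the last bound on $\mathsf{Approx}(M)$ when $M<n$, and from Theorem 5.2(a) with $m=n$ when $M\ge n$. ∎

### B.3 Proof of Theorem 4.3

Put $a=a_1/a_2$. Condition (2) says that $a_2\le1-1/a$. In particular, $a>1$ and $a_2<1$.

**Item 2 implies item 1.** This direction does not need strictness. For $\kappa\lesssim1$, we have $k(\kappa)\asymp\kappa^{-1/a}$ and $G(\kappa)\asymp\kappa^{a_2}$. By (4), $\Phi(\kappa)\asymp\kappa^{a_2}$, and so $\Phi(\kappa_m)\asymp m^{-a_1}$. Theorem 5.3 with $\kappa=8\operatorname{tr}H/N$ gives

$$\mathcal E^*\lesssim M^{-a_1}+N^{-a_2}+N^{1/a-1}\lesssim M^{-a_1}+N^{-a_2}.$$

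Theorems 5.1 and 5.2(c) give the matching lower bound. For $M<64$, both sides are of constant order.

**Item 1 implies item 2.** Let $N\to\infty$ and then $\kappa\to0$ in Theorem 5.3. This gives $\Phi(\kappa_{\lfloor M/3\rfloor})\gtrsim M^{-a_1}$ for large $M$. Theorem 5.1 gives $\Phi(\kappa_{8M})\lesssim M^{-a_1}$. By monotonicity,

$$\Phi(\kappa)\asymp k(\kappa)^{-a_1}\quad\text{for small }\kappa.\tag{7}$$

Letting $M\to\infty$ in Theorem 5.2(c) gives $G(\kappa)\lesssim\kappa^{a_2}$, and hence $\Phi(\kappa)\lesssim\kappa^{a_2}$ by (4). Together with (7), this shows that $k(\kappa)\gtrsim\kappa^{-1/a}$.

For the reverse bound, let $M\to\infty$ in Theorem 5.3 with $\kappa=\kappa_m$. By (7), there are constants $C$ and $m_0$ such that

$$N^{-a_2}\le C\big(m^{-a_1}+m/N\big)\qquad\text{whenever } m_0\le m\le k(8\operatorname{tr}H/N).$$

Take $m=LN^{1/a}$, where $CL^{-a_1}\le1/2$. Since $1-1/a>a_2$, the inequality fails for large $N$. Hence $k(8\operatorname{tr}H/N)<LN^{1/a}$ for all large $N$.

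We now know that $k(\kappa)\asymp\kappa^{-1/a}$ and $\Phi(\kappa)\asymp\kappa^{a_2}$ for small $\kappa$. Both $1/a$ and $a_2$ are below $1$. So (5) and (4), with a large constant $L$, give

$$\#\{i:\lambda_i\ge\kappa\}\asymp\kappa^{-1/a},\qquad G(\kappa)\asymp\kappa^{a_2}.$$

The first relation says that $\lambda_i\asymp i^{-a}$. The second, together with $G(\lambda_i)\le\sum_{j\ge i}p_j\le G(2\lambda_i)$, gives the source condition. ∎

### B.4 Proof of Theorem 4.4

**Proof of part 1.** We first show that every learner on a Gaussian problem satisfies

$$\mathcal E(M,N)\ge\frac14\sum_{i>4N}p_i.\tag{8}$$

By Lemma E.1, $\mathbb E\|(I-P_r)\theta\|^2\ge\frac12\sum_{i>2r}p_i$. Taking $r=M$ settles the case $M\le N$.

Now let $M>N$, and assume the risk is finite. For an orthogonal matrix $O$, the sketch $OS$ has the law of $S$. So the learner $O^\top\hat v((Oz_t,y_t)_t)$ has the same risk as $\hat v$. By convexity, averaging over a uniformly random $O$ and over the internal randomness does not increase the risk. The averaged output is fixed by the reflection that fixes $\operatorname{span}(z_t)$ and negates its complement, so it lies in that span. Thus $\mathcal E\ge\mathbb E\|(I-\Pi)\theta\|^2$, where $\Pi$ projects onto $\operatorname{span}(Zz_1,\dots,Zz_N)$.

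Given $S$, the vectors $Zz_t$ are independent $\mathcal N(0,K^2)$ and are independent of $\theta$. Lemma E.1, applied in the basis $(u_j)$, gives $\mathbb E[\Pi\mid S]=\sum_j\pi_ju_ju_j^\top$ with $\pi_j\le N/j$. Hence $I-\mathbb E[\Pi\mid S]\succeq\frac12(I-P_r)$ for $r=\min\{2N,M\}$, and (8) follows.

Let $\tau_n=\sum_{i>n}\lambda_i$. Since $\tau_{n-1}/\tau_n=1+\lambda_n/\tau_n$ and $\tau_n\to0$, the series $\sum_n\lambda_n/\tau_n$ diverges. Therefore, for infinitely many $n$,

$$k(\lambda_n)=n+\tau_n/\lambda_n\le n(1+\log^2n).$$

Because $a_1<1$, using (6) with $M'=\lceil m^{1+\delta}\rceil$ and arbitrary $\delta>0$ shows that $G(\kappa_{8m})\ge m^{-a_1-o(1)}$. Along the above values of $n$, take $m=\lceil k(\lambda_n)\rceil$. Then

$$\sum_{i>n}p_i\ge G(\lambda_n)\ge G(\kappa_{8m})\ge n^{-a_1-o(1)}.$$

Applying (8) with $N=\lfloor n/4\rfloor$ and $M\ge N^{a_2/a_1}$ gives $a_2\le a_1$.

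**Proof of part 2.** Take standard Gaussian noise. For $\ell\ge0$, set

$$(\lambda_i,\theta_i)=\begin{cases}(100^{-2\ell},\ i^{-a_1/2}),&i=2^\ell,\\ (100^{-2\ell-1},\ 0),&2^\ell<i<2^{\ell+1}.\end{cases}$$

Then $\lambda_i\asymp i^{-a}$ with $a=\log_210^4$, and $\sum_{j\ge i}p_j\asymp i^{-a_1}$. As in Appendix B.3, Theorem 5.1 gives $\mathsf{Approx}(M)\asymp M^{-a_1}$. Together with (8), this proves the lower bound on $\mathcal E$.

*The learner.* Let $n=\min\{M,N\}$, which we may assume to be large. Let $L$ be maximal with $2^L\le c_0n$, for a small constant $c_0$. Put $\mathcal I=\{1,2,4,\dots,2^L\}$ and $\kappa=100^{-2L-1}$. Let $\hat Q$ be the spectral projection of $\hat\Sigma$ onto $\bigcup_{i\in\mathcal I}[\lambda_i/9,9\lambda_i]$. The output is

$$\hat v=\hat Q\hat\Sigma^{+}\frac1N\sum_ty_tz_t=\hat Qv^*+\hat Q\hat\Sigma^+\frac1N\sum_t\eta_tz_t.\tag{9}$$

*The good event.* We use the events of Lemma E.4 at level $\kappa$. With probability $1-e^{-\Omega(M)}$, we have $\mu_j\asymp j^{-a}$ for all $j\le M$ (Lin et al., 2024, Lemma 6.2). Let $E_1$ be the intersection of this event with the event of Lemma E.4 for $(H,K)$. Let $E_2$ be the event of Lemma E.4 for $(\Sigma,\hat\Sigma)$. On $E_1$, both traces in that lemma are $O(2^L)$. Hence, for small $c_0$, the event $E_1\cap E_2$ has probability $1-e^{-\Omega(n)}$.

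Let $\hat\mu_j$ be the eigenvalues of $\hat\Sigma$. On $E_1$ and on $E_1\cap E_2$, respectively,

$$\frac{\mu_j+\kappa}{\lambda_j+\kappa}\in\Big[\frac12,\frac32\Big],\qquad\frac{\hat\mu_j+\kappa}{\lambda_j+\kappa}\in\Big[\frac14,\frac94\Big].$$

For $i\in\mathcal I$, the eigenvalue $\lambda_i$ is separated from its neighbors and from $\kappa$ by a factor of at least $100$. So $\mu_i$ is the unique eigenvalue of $K$ in $[\lambda_i/3,3\lambda_i]$, and $\hat Q$ has rank at most $L+1$. On $E_2$, we have $\Sigma\preceq2(\hat\Sigma+\kappa I)$, and hence $\hat Q\Sigma\hat Q\preceq4\hat Q\hat\Sigma$.

*The noise term.* Given the $z_t$, the second term of (9) is centered with covariance $\tilde\sigma^2\hat Q\hat\Sigma^+/N$. On the good event, it contributes at most $4\tilde\sigma^2(L+1)/N\lesssim n^{-a_1}$.

*The signal term.* Put $b_j=\mu_j^{-1}\mathbb E[\mathbf 1_{E_2}\|(I-\hat Q)o_j\|_\Sigma^2\mid S]$. The bound on $\hat Q\Sigma\hat Q$ gives $b_j\le10$ for all $j$. For $i\in\mathcal I$, on $E_1$ we have $[\mu_i/3,3\mu_i]\subset[\lambda_i/9,9\lambda_i]$. Applying Lemma E.4 to $(\Sigma,\hat\Sigma)$ and to $(H,K)$ therefore gives

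$$b_i\lesssim i/N\ \text{ on }E_1,\qquad\mathbb E\,\mathbf 1_{E_1}\big(1-\langle u_i,e_i\rangle^2\big)\lesssim i/M.$$

Cross terms vanish by sign symmetry, first in the basis $(o_j)$ and then in the basis $(e_i)$. Hence

$$\mathbb E\,\mathbf 1_{E_1\cap E_2}\|(I-\hat Q)v^*\|_\Sigma^2=\sum_ip_i\,\mathbb E\,\mathbf 1_{E_1}\sum_jb_j\langle u_j,e_i\rangle^2\lesssim\sum_{i\in\mathcal I}\frac{i^{1-a_1}}n+\sum_{i>2^L}p_i\lesssim n^{-a_1}.$$

*The bad event.* We always have $\|\hat v\|^2\le\sum_ty_t^2/(N\kappa)$, so $\mathbb E\|Z\hat v-\theta\|^4\lesssim\kappa^{-2}\lesssim n^{2a}$. By Cauchy–Schwarz, the bad event contributes $O(n^ae^{-\Omega(n)})$. Adding $\mathsf{Approx}(M)$ gives $\mathcal E\lesssim n^{-a_1}$. ∎

## C Approximation error

**Lemma C.1.** Let $m\ge1$ be an integer, $M\ge3m$, $\kappa\ge0$, and $\lambda_i\ge\kappa_m$. Then

$$\mathbb E\min_v\big\{\|Zv-e_i\|^2+\kappa\|v\|^2\big\}\le\frac3{\lambda_i}\Big(\kappa+\frac{m\kappa_m}M\Big).$$

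*Proof.* Let $r=\#\{l:\lambda_l\ge\kappa_m\}$. Then $i\le r\le m$ and $\sum_{l>r}\lambda_l\le m\kappa_m$. With $S_r=(s_1,\dots,s_r)$, take $v=\lambda_i^{-1/2}S_r(S_r^\top S_r)^{-1}e_i$.

The first $r$ coordinates of $Zv-e_i$ vanish. The remaining columns of $S$ are independent of $v$, so $\mathbb E\|Zv-e_i\|^2\le(m\kappa_m/M)\,\mathbb E\|v\|^2$. The mean of an inverse Wishart matrix gives

$$\mathbb E\|v\|^2=\frac{M}{\lambda_i(M-r-1)}\le\frac3{\lambda_i}.\qquad∎$$

**Proof of Theorem 5.1.** By sign symmetry, $\mathsf{Approx}(M)=\sum_ip_i\mathbb E[1-(P_M)_{ii}]$. Lemma E.2 with $r=M$ gives the lower bound. For the upper bound, note that $1-(P_M)_{ii}=\min_v\|Zv-e_i\|^2$. Use Lemma C.1 with $\kappa=0$ when $\lambda_i\ge\kappa_m$, and the bound $1$ otherwise. ∎

## D Bias and variance errors

### D.1 A lower bound: proof of Theorem 5.2

We may assume $\beta>0$. For (a) and (b), it suffices to bound $\mathsf B/\beta+\mathsf{Var}/\nu$ below by an absolute constant.

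**Part (a).** Let $T=\mathbb E_\theta\|(I-P_m)\theta\|^2$. By Lemma A.1 and (3), if $f_m\ge1/2$ then $\mathsf{Var}_S\ge\nu/4$, and otherwise $\mathsf B_S\ge T/4$. Thus

$$\mathsf B_S/\beta+\mathsf{Var}_S/\nu\ge\tfrac14\min\{T/\beta,1\}.$$

The numbers $\delta_i$ of Lemma E.2, with $r=m$, satisfy $\beta/2\le\sum_ip_i\delta_i\le\beta$. Lemma E.3 then gives $\mathbb E\min\{T,\beta\}\ge\beta/288$.

**Part (b).** Let $\kappa=\kappa_m$. Let $Q$ be the spectral projection of $K$ onto $[0,2\kappa)$, and put $d_S=\sum_j\min\{1,\mu_j/(2\kappa)\}$.

Suppose that $f_l\ge1/2$ for some $l$ with $\mu_l<2\kappa$. The first half of (3) for $j\le l$, and the second half for $j>l$, give $f_j\ge\frac12\min\{1,\mu_j/(2\kappa)\}$. By Lemma A.1 and Cauchy–Schwarz,

$$\mathsf{Var}_S\ge\frac{\sigma^2d_S^2}{4MN}.$$

If there is no such $l$, then $\mathsf B_S\ge\frac14\mathbb E_\theta\|Q\theta\|^2$.

Next we bound $d_S$. Let $c_i=\min\{1,\lambda_i/\kappa\}$ and $W=\sum_ic_is_is_i^\top\preceq\Sigma/\kappa$. Then $\operatorname{tr}W$ has mean $m$ and variance at most $2m/M$, and

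$$\mathbb E\operatorname{tr}W^2=\Big(1+\frac1M\Big)\sum_ic_i^2+\frac{m^2}M\le3m.$$

By Chebyshev's and Markov's inequalities, with probability at least $3/4$ we have $\operatorname{tr}W\ge m/2$ and $\operatorname{tr}W^2\le24m$. In that case,

$$d_S\ge\operatorname{tr}\big(W(2I+W)^{-1}\big)\ge\frac{(\operatorname{tr}W)^2}{2\operatorname{tr}W+\operatorname{tr}W^2}\ge\frac m{100}.$$

Let $\Pi=\mathbf 1[d_S\ge m/100]\,Q$ and $T=\mathbb E_\theta\|\Pi\theta\|^2$. We have shown that

$$\mathsf B_S/\beta+\mathsf{Var}_S/\nu\ge\frac{\min\{T/\beta,1\}}{4\cdot10^4}.$$

If $\lambda_i<\kappa$, then $Q_{ii}\ge1-K_{ii}/(2\kappa)$ gives $\mathbb EQ_{ii}\ge1/2$, and so $\mathbb E\Pi_{ii}\ge1/4$. Lemma E.3 with $\delta_i=\mathbf 1[\lambda_i<\kappa]$ gives $\mathbb E\min\{T,\beta\}\ge\beta/96$.

**Part (c).** Let $\kappa=\operatorname{tr}H/(2N)$, and define $Q$ as above. By Chebyshev's inequality, the event $E=\{\operatorname{tr}\Sigma\ge\operatorname{tr}H/2\}$ has probability at least $1-8/M\ge3/4$. On $E$, we have $f_j\le\mu_j\sum_t\gamma_t\le1/2$ whenever $\mu_j<2\kappa$. Hence

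$$\mathsf B\ge\frac14\sum_ip_i\,\mathbb E[\mathbf 1_EQ_{ii}]\ge\frac{G(\kappa)}{16}.\qquad∎$$

### D.2 An upper bound: proof of Theorem 5.3

Use the constant stepsize $\gamma=\min\{1/(N\kappa),1/(4\operatorname{tr}\Sigma)\}$, and average the iterates with $N/2<t\le N$.

**Variance.** Condition on $S$ and $\theta$, and put $\Delta_t=v_t-v^*$. Then

$$\Delta_t=(I-\gamma\Sigma)\Delta_{t-1}+\gamma\zeta_t,\qquad \zeta_t=\eta_tz_t-(z_tz_t^\top-\Sigma)\Delta_{t-1},$$

and the $\zeta_t$ are martingale differences. Let $\varepsilon_t=\mathbb E\|\Delta_t\|_\Sigma^2$. Gaussian fourth moments give $\mathbb E\zeta_t\zeta_t^\top\preceq(\tilde\sigma^2+2\varepsilon_{t-1})\Sigma$. Summing the geometric series in each eigendirection gives

$$\varepsilon_t\le\varepsilon_0+\gamma\operatorname{tr}\Sigma\cdot\big(\tilde\sigma^2+2\max_{s<t}\varepsilon_s\big).$$

By induction, $\varepsilon_t\le2\varepsilon_0+\tilde\sigma^2/2$. Since $\varepsilon_0=\|P_M\theta\|^2$, it follows that $\mathbb E\zeta_t\zeta_t^\top\preceq4(\sigma^2+\|\theta\|^2)\Sigma$.

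In the output, the weight of $\zeta_t$ along $o_j$ is at most $\min\{\gamma,2/(N\mu_j)\}$. Hence

$$\mathsf{Var}_S\le\frac{16(\sigma^2+\mathbb E\|\theta\|^2)}N\sum_j\min\{1,\mu_j/\kappa\}.$$

Let $r=\#\{i:\lambda_i\ge\kappa\}$. By Weyl's inequality, the sum is at most $r+\kappa^{-1}\sum_{i>r}\lambda_i\|s_i\|^2$, which has mean $k(\kappa)$.

**Approximation and bias.** The ratio $\operatorname{tr}\Sigma/\operatorname{tr}H$ is a convex combination of $\chi^2_M/M$ variables. By a Chernoff bound, it exceeds $2$ with probability at most $e^{-M/8}$. On that event we use $\mathsf B_S\le\mathbb E\|\theta\|^2$. Otherwise, $\gamma=1/(N\kappa)$ and $(1-f_j)^2\le e^{-\mu_j/\kappa}$. Thus

$$\mathsf B\le\sum_ip_i\,\mathbb E(e^{-K/\kappa})_{ii}+e^{-M/8}\,\mathbb E\|\theta\|^2.$$

For the first bound, note that

$$(e^{-K/\kappa})_{ii}\le\kappa\big((K+\kappa I)^{-1}\big)_{ii}=\min_v\{\|Zv-e_i\|^2+\kappa\|v\|^2\}.$$

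By Lemma C.1 with $m=\lfloor M/3\rfloor$, the mean of this quantity is at most $\min\{1,(3\kappa+\kappa_m)/\lambda_i\}$.

For the second bound, convexity and monotonicity give $e^{-\mu/(2\kappa)}\le e^{-\lambda_i/(2\kappa)}+|\mu-\lambda_i|/\lambda_i$ for all $\mu\ge0$. Moreover, $\mathbb E\|(K-\lambda_iI)e_i\|^2=\lambda_i(\operatorname{tr}H+\lambda_i)/M$. Therefore

$$\mathbb E(e^{-K/\kappa})_{ii}\le2e^{-\lambda_i/\kappa}+\frac{4\operatorname{tr}H}{M\lambda_i}.\qquad∎$$

## E Lemmas on spectral projections

**Lemma E.1 (Ordering).** Let $Y$ have finitely or countably many independent rows $\mathcal N(0,\lambda_iI_n)$, where the $\lambda_i$ are positive, nonincreasing, and summable. Let $P$ project either onto the top $r\le\operatorname{rank}Y$ eigenvectors of $YY^\top$, or onto those with eigenvalue above a fixed $\kappa>0$. Then $\mathbb EP$ is diagonal with nonincreasing entries. In the first case, $\mathbb EP_{ii}\le r/i$.

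*Proof.* Sign symmetry shows that $\mathbb EP$ is diagonal. If $\lambda_i=\lambda_j$, the corresponding entries agree by exchangeability. So let $\lambda_i>\lambda_j$, and define

$$\Psi(Y)=\max_V\log\det(V^\top Y^\top YV/\kappa),$$

where $V$ ranges over matrices with orthonormal columns. In the first case, $V$ has $r$ columns and $\kappa=1$. In the second case, it has any number of columns, and the empty determinant is $1$. The variable $\Psi(Y)$ is integrable and depends only on the singular values of $Y$. A maximizer satisfies $YV=U\Lambda$, with $\Lambda$ diagonal, $U^\top U=I$, and $UU^\top=P$.

Let $D$ be diagonal, with $D_{ii}=\lambda_j/\lambda_i$, $D_{jj}=\lambda_i/\lambda_j$, and all other diagonal entries equal to $1$. Using the same $V$,

$$\Psi(D^{1/2}Y)-\Psi(Y)\ge\log\det(U^\top DU)\ge\operatorname{tr}(P\log D)=(P_{jj}-P_{ii})\log\frac{\lambda_i}{\lambda_j}.$$

The second step is Jensen's inequality in an eigenbasis of $U^\top DU$. The matrix $D^{1/2}Y$ has the law of $Y$ with two rows exchanged, so the left side has mean zero. Hence $\mathbb EP_{ii}\ge\mathbb EP_{jj}$. The last claim follows from $\operatorname{tr}P=r$. ∎

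**Lemma E.2 (Leakage).** Let $1\le r\le M$. Put $\delta_i=\frac rM\min\{1,\kappa_{8r}/\lambda_i\}$ for $i\le2r$, and $\delta_i=1$ for $i>2r$. Then

$$\mathbb E\min\{1-(P_r)_{ii},\,\delta_i\}\ge\delta_i/6.$$

*Proof.* For $i>2r$, this follows from Lemma E.1. Fix $i\le2r$. Write $P=P_r$, $\kappa=\kappa_{8r}$, $X=1-P_{ii}$, and $\psi=1/(X+\varepsilon)$ with $\varepsilon>0$. Since $P$ is a projection, $\sum_{j\ne i}P_{ij}^2=P_{ii}X\le X$.

For $j>2r$, let $O_t=\exp\big(t(e_je_i^\top-e_ie_j^\top)\big)$. Replacing $Z$ by $O_tZ$ replaces $P$ by $O_tPO_t^\top$. At $t=0$, the derivative of $P_{ij}$ is $P_{ii}-P_{jj}$, and the derivative of $X$ is $2P_{ij}$.

The rotation changes only the Gaussian law of rows $i$ and $j$ of $Z$. The derivative of their log-density at $t=0$ is

$$\Gamma_j=MK_{ij}\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big),\qquad\text{with}\qquad\mathbb E\Gamma_j^2=\frac{M(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\le\frac{M\lambda_i}{\lambda_j}.$$

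The function $\psi P_{ij}$ is bounded and has a bounded derivative along the rotation. We may therefore differentiate its expectation either through the function or through the density, which gives

$$\mathbb E\big[\psi(P_{ii}-P_{jj})-2\psi^2P_{ij}^2\big]=\mathbb E[\psi P_{ij}\Gamma_j].$$

Multiply by $c_j=\min\{1,\lambda_j/\kappa\}$ and sum over $j>2r$. Put $\bar c=\sum_{j>2r}c_j\ge6r$. We have $\sum_jc_jP_{jj}\le r$ and $\psi X\le1$. So the left side is at least

$$(\bar c-r-2)\,\mathbb E\psi-\bar c\ \ge\ \frac{\bar c}2\,\mathbb E\psi-\bar c.$$

By Cauchy–Schwarz and $c_j^2/\lambda_j\le c_j/\kappa$, the right side is at most

$$\big(\mathbb E\psi^2X\big)^{1/2}\Big(\sum_{j>2r}c_j^2\,\mathbb E\Gamma_j^2\Big)^{1/2}\le\Big(\mathbb E\psi\cdot\frac{M\lambda_i\bar c}\kappa\Big)^{1/2}\le\frac{\bar c}4\,\mathbb E\psi+\frac{M\lambda_i}\kappa.$$

Thus $\mathbb E\psi\le4+M\lambda_i/(r\kappa)\le5/\delta_i$. Letting $\varepsilon\to0$ gives $\mathbb E[1/X]\le5/\delta_i$, and so $\mathbb E[1/\min\{X,\delta_i\}]\le6/\delta_i$. Jensen's inequality completes the proof. ∎

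**Lemma E.3 (From coordinates to arbitrary targets).** Let $\Pi$ be a random orthogonal projection, independent of $\theta$, such that $D\Pi D$ has the law of $\Pi$ for every diagonal sign matrix $D$. Suppose that $\delta_i\in[0,1]$ and $\mathbb E\min\{\Pi_{ii},\delta_i\}\ge c\delta_i$ for all $i$. Then $T=\mathbb E_\theta\|\Pi\theta\|^2$ and $\beta=\sum_ip_i\delta_i$ satisfy

$$\mathbb E\min\{T,\beta\}\ge c\beta/24.$$

*Proof.* Replace $\Pi$ by $D\Pi D$, with independent uniform signs $D_{ii}$. Given $\Pi$, the variable $T=\mathbb E_\theta\|\sum_iD_{ii}\theta_i\Pi e_i\|^2$ is the squared norm of a Rademacher series in a Hilbert space. Its mean is $\bar T=\sum_ip_i\Pi_{ii}$, and its second moment is at most $3\bar T^2$. By the Paley–Zygmund inequality, $T\ge\bar T/2$ with conditional probability at least $1/12$. Hence

$$\mathbb E\min\{T,\beta\}\ge\frac1{24}\,\mathbb E\min\{\bar T,\beta\}\ge\frac1{24}\sum_ip_i\,\mathbb E\min\{\Pi_{ii},\delta_i\}.\qquad∎$$

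**Lemma E.4 (Concentration).** Let $\hat C$ be the sample covariance of $n$ independent $\mathcal N(0,C)$ vectors, and let

$$E=\Big\{\tfrac12(C+\kappa I)\preceq\hat C+\kappa I\preceq\tfrac32(C+\kappa I)\Big\}.$$

1. There is an absolute $c>0$ such that $\operatorname{tr}(C(C+\kappa I)^{-1})\le cn$ implies $\mathbb P(E)\ge1-3e^{-cn}$.
2. Let $o$ be a unit eigenvector of $C$ with eigenvalue $\mu\ge\kappa$. Let $\Pi$ be the spectral projection of $\hat C$ onto the complement of $[\mu/3,3\mu]$. Then
$$\mathbb E\big[\mathbf 1_E\,o^\top\Pi(\hat C+\mu I)o\big]\le\frac{16\mu}n\operatorname{tr}\big(C(C+\mu I)^{-1}\big).$$

*Proof.* Koltchinskii and Lounici (2017) prove the following for centered Gaussian vectors with covariance $C'$. For $t\ge1$, with probability at least $1-e^{-t}$, the sample covariance deviates from $C'$ in operator norm by at most an absolute constant times $\|C'\|\max\{\sqrt s,s\}$, where $s=(\operatorname{tr}C'/\|C'\|+t)/n$. Part 1 follows by taking $C'=C(C+\kappa I)^{-1}$ and $t=cn$. It is trivial when $cn<1$.

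For part 2, every $x\ge0$ outside $[\mu/3,3\mu]$ satisfies $x+\mu\le4(x-\mu)^2/(x+\mu)$. On $E$, we also have $\hat C+\mu I\succeq\frac12(C+\mu I)$. So the left side is at most

$$8\,\mathbb E\big\|(C+\mu I)^{-1/2}(\hat C-C)o\big\|^2=\frac{8\mu}n\Big(\operatorname{tr}\big(C(C+\mu I)^{-1}\big)+\frac12\Big).$$

The trace is at least $1/2$, because $\mu$ is an eigenvalue of $C$. ∎
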